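\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\asy}{a_{\rm sym}}
\newcommand{\ask}{a_{\rm sk}}

\begin{document}
\title{\bf Existence of semi-convergent matrix shifts for indefinite saddle point problems with a unique primal solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The modified generalized shift-splitting (MGSS) method for singular saddle point problems uses a symmetric positive definite block diagonal shift. It is known to be semi-convergent when the $(1,1)$-block is positive definite. We allow this block to be nonsymmetric and indefinite. For real problems with zero $(2,2)$-block whose primal solution is unique, we prove that a semi-convergent shift exists if and only if three explicit sign conditions hold. Under these conditions, the eigenvalues of the iteration matrix other than $1$ can be placed anywhere in $(-1,1)$. Hence, either no shift gives semi-convergence, or some shift gives an exact solution in at most $n+r$ steps, where $n$ is the order of the $(1,1)$-block and $r$ is the rank of the constraints. For a symmetric $(1,1)$-block, the least possible number of steps is determined to within one. Examples are given in which all scalar shifts fail and a matrix shift terminates. The results concern existence; the shifts are not claimed to be sparse or well conditioned.

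\section{Introduction}

The subject of this paper is the consistent saddle point problem
\begin{equation}\label{eq1}
\cA u\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b,
\end{equation}
where $A\in\R^{n\times n}$ need not be symmetric or definite, and $B\in\R^{m\times n}$ has rank $r$. The matrix $\cA$ is singular when $r<m$. Let $[Z,Y]$ be a nonsingular $n\times n$ matrix in which the columns of $Z$ form a basis of $\nul(B)$. Our standing assumption is that
\begin{equation}\label{eq2}
A_Z=Z^TAZ\quad\text{is nonsingular}.
\end{equation}
This is equivalent to $\nul(\cA)=\{0\}\times\nul(B^T)$, that is, to the uniqueness of the primal part $x$ of the solution. It holds whenever $A$ is positive definite. Indefinite blocks $A$ occur in nonconvex constrained optimization and in Newton linearizations of the Navier--Stokes equations; see \cite{GS} for spectral bounds in the symmetric case.

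Bai et al.\ in \cite{BYS} introduced the shift-splitting of a non-Hermitian positive definite matrix, and Cao et al.\ in \cite{CDN} carried it over to saddle point problems. The generalized shift-splitting (GSS) method, whose shift is $\diag(\alpha I,\beta I)$ with $\alpha,\beta>0$, was analyzed for nonsymmetric $A$ in \cite{CLY} and for rank-deficient $B$ in \cite{CM}. Salkuyeh and Rahimian in \cite{SR} replaced the two scalars by symmetric positive definite matrices $H$ and $Q$. Their MGSS method reads
\begin{equation}\label{eq3}
(\Omega+\cA)u^{(k+1)}=(\Omega-\cA)u^{(k)}+2b,\qquad \Omega=\diag(H,Q).
\end{equation}
They proved that it is semi-convergent for all such $H$ and $Q$ when $A$ is positive definite. Later variants, such as those in \cite{AK,HWXC,MS}, also assume a positive definite leading block.

Under that assumption the scalar shifts are already semi-convergent. It is therefore natural to ask which further problems become solvable with a matrix shift, and how small the convergence factor can be made. We answer both questions under \eqref{eq2}. Put
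\[
D=Y^TAY-Y^TAZ\,A_Z^{-1}Z^TAY,
\]
and say that a square matrix $M$ has a \emph{positive direction} if $v^TMv>0$ for some real $v$. We prove that \eqref{eq3} is semi-convergent for some $H$ and $Q$ if and only if
\begin{itemize}
\item[(C1)] $\det A_Z>0$;
\item[(C2)] at least one of $A_Z$ and $D$ has a positive direction;
\item[(C3)] if $A$ is symmetric, then $A_Z$ is positive definite.
\end{itemize}
These conditions do not depend on the choice of $Z$ and $Y$. When they hold, the convergence factor can be made zero. For nonsymmetric $A$ they are much weaker than definiteness: $A$ may even be negative definite on $\nul(B)$.

The question is one of stabilization by a structured positive definite factor. Fisher and Fuller in \cite{FF} gave a sufficient condition for diagonal factors. For a single full block, the answer comes from the work of Ballantine on products of positive definite matrices \cite{Bal}; see also Furtado and Johnson \cite{FJ}. Lemma~\ref{tri}(iii) below is essentially Ballantine's result. The necessity of (C3) is an inertia argument of the kind used by Wathen in \cite{Wat}. Murphy et al.\ in \cite{MGW} obtained finite termination of Krylov methods with a block diagonal preconditioner, but that preconditioner has $A$ itself as a block. Our problem also amounts to choosing the mass and stiffness of a vibrating system with given indefinite damping; the stability of such systems was studied in \cite{FGK}. Two classical ideas enter the proof. One is the nilpotent-Jacobian method of Drew et al.\ \cite{DJOD}. The other is the phase argument behind the Hermite--Biehler theorem, used with Foster's realization of lossless oscillators \cite{Fos}. To our knowledge, the criterion (C1)--(C3) and the resulting alternative are new.

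In what follows, $M\succ0$ ($M\succeq0$) means that $M$ is symmetric positive definite (semidefinite). Negative directions are defined like positive ones. An empty matrix has determinant $1$, is positive definite and skew-symmetric, and has no positive direction. The adjugate of $M$ is $\adj M$, and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We write $\Pi_d$ for the affine space of real polynomials $q$ with $\deg q\leqslant d$ and $q(0)=1$. An element of $\Pi_d$ is \emph{stable} if it has degree $d$ and all its zeros have negative real parts. A property is \emph{generic} if it holds outside a proper algebraic subset.

Section~\ref{Sec2} reduces the question to one about a quadratic pencil. Necessity of the conditions is proved in Section~\ref{Sec3}. Sufficiency and the bounds on the number of steps are proved in Section~\ref{Sec4}. Section~\ref{Sec5} contains examples, and Section~\ref{Sec6} concludes the paper.

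\section{The MGSS iterative method and a quadratic pencil}\label{Sec2}

Let $H,Q\succ0$ and $T=\Omega^{-1}\cA$. When $\Omega+\cA$ is nonsingular, the iteration matrix of \eqref{eq3} is
\[
\Gamma=(I+T)^{-1}(I-T).
\]

\begin{definition}
The MGSS method is \emph{semi-convergent} if $\Omega+\cA$ is nonsingular and the iterates converge to a solution of \eqref{eq1} from every initial guess.
\end{definition}

\begin{lem}[see \cite{BP}]\label{BPlem}
Let $\Omega+\cA$ be nonsingular. The method is semi-convergent if and only if $\operatorname{rank}(I-\Gamma)=\operatorname{rank}(I-\Gamma)^2$ and every eigenvalue of $\Gamma$ other than $1$ has modulus less than one.
\end{lem}

A block diagonal congruence applied to both $\cA$ and $\Omega$ changes $T$ by a similarity. We may therefore assume that
\begin{equation}\label{coord}
[Z,Y]=I,\qquad B=\begin{pmatrix}0&I_r\\0&0\end{pmatrix}.
\end{equation}
Then $K=B^TQ^{-1}B$ equals $\diag(0,K_Y)$, with $K_Y\succ0$ of order $r$. Every such $K$ is obtained by taking $Q=\diag(K_Y^{-1},I)$. Set $d=n+r$, $H_Z=Z^THZ$ and
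\begin{equation}\label{pdef}
L(s)=sH+A+\frac1sK,\qquad p(s)=\frac{s^r\det L(s)}{\det A_Z\,\det K_Y}.
\end{equation}

\begin{lem}\label{pencil}
The function $p$ belongs to $\Pi_d$. Its coefficients of $s$ and $s^d$ are
\begin{equation}\label{coef}
p_1=\tr(A_Z^{-1}H_Z)+\tr(K_Y^{-1}D),\qquad p_d=\frac{\det H}{\det A_Z\,\det K_Y}.
\end{equation}
Let $s_1,\dots,s_d$ be its zeros. The eigenvalues of $T$ are $-s_1,\dots,-s_d$ and a semisimple eigenvalue $0$ of multiplicity $m-r$. The MGSS method is semi-convergent if and only if $p$ is stable. In that case the eigenvalues of $\Gamma$ other than $1$ are $(1+s_j)/(1-s_j)$.
\end{lem}

\begin{proof}
Multiplying the last $r$ rows of $L(s)$ by $s$ shows that $p$ is a polynomial with the stated leading coefficient. Elimination of the first block gives, near $s=0$,
\[
s^r\det L(s)=\det(sH_Z+A_Z)\,\det\big(K_Y+sD+O(s^2)\big).
\]
This yields $p(0)=1$ and the formula for $p_1$. Next,
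\[
\det(s\Omega+\cA)=s^m\det Q\,\det L(s)
\]
is a nonzero multiple of $s^{m-r}p(s)$. Since $\dim\nul(\cA)=m-r$, the zero eigenvalue of $T$ is semisimple. The rest follows from Lemma~\ref{BPlem}, because $|1+s|<|1-s|$ exactly when $\Re(s)<0$.
\end{proof}

\section{Necessary conditions for semi-convergence}\label{Sec3}

\begin{thm}\label{nec}
Assume that \eqref{eq2} holds. If the MGSS method is semi-convergent for some $H,Q\succ0$, then (C1), (C2) and (C3) hold.
\end{thm}

\begin{proof}
By Lemma~\ref{pencil}, $p$ is stable, so all its coefficients are positive. The inequality $p_d>0$ gives (C1). If $A_Z$ has no positive direction, then neither has $A_Z^{-1}$. Hence, if (C2) failed, both traces in \eqref{coef} would be nonpositive, which contradicts $p_1>0$.

Let $A$ be symmetric. For $s>0$ the matrix $L(s)$ is symmetric and nonsingular, and it is positive definite for large $s$. Thus $L(s)\succ0$ for all $s>0$, and in particular $sH_Z+A_Z\succ0$. Letting $s\to0$ and using \eqref{eq2}, we obtain (C3).
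\end{proof}

\section{Eigenvalue assignment for the iteration matrix}\label{Sec4}

It is convenient to work with the bilinear form $a(u,v)=u^TAv$ on $V=\R^n$. Its symmetric and skew-symmetric parts are denoted by $\asy$ and $\ask$. Put
\[
\cZ=\nul(B),\qquad \ell=\dim\cZ,\qquad \cY=\{y\in V: a(z,y)=0\text{ for all }z\in\cZ\}.
\]
Then $V=\cZ\oplus\cY$, and $D$ is a matrix of the restriction of $a$ to $\cY$. We regard $H$ and $K$ as quadratic forms, and call $K$ \emph{admissible} if $K\succeq0$ and $\nul(K)=\cZ$.

Formula \eqref{pdef} defines $p\in\Pi_d$ for every symmetric $H$ and admissible $K$, and \eqref{coef} remains valid. The polynomial is independent of the basis, since it is normalized by $p(0)=1$. These notions apply to any triple $(V,\cZ,a)$ in which $a$ is nonsingular on $\cZ$, with $d=2\dim V-\dim\cZ$. In particular, they apply to subspaces of $V$ that contain $\cZ$.

\begin{definition}
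A polynomial $q\in\Pi_d$ is \emph{assignable} if $p=q$ for some $H\succ0$ and admissible $K$. A pair $(H,K)$ is a \emph{nilpotent pair} if $K$ is admissible, $H\succeq0$ has a one-dimensional null space, $p\equiv1$, and the differential of the map $(H,K)\mapsto p\in\Pi_d$ is onto at this pair.
\end{definition}

We first show that a nilpotent pair on a subspace containing $\cZ$ makes every stable polynomial assignable on $V$, provided that (C1) holds. We then construct such pairs on subspaces of dimension $\ell+1$ or $\ell+2$.

\subsection{Two preliminary lemmas}

A basis $z_1,\dots,z_\ell$ is called \emph{triangular} if $a(z_j,z_i)=0$ for $j>i$.

\begin{lem}\label{tri}
Let $a$ be a nonsingular form on a space $F$ of dimension $\ell\geqslant1$, and suppose that $a$ is not skew-symmetric. Put $F_z=\{u\in F:a(u,z)=0\}$.
\begin{itemize}
\item[(i)] If $\ell\geqslant2$, then for generic $z$ the restriction of $a$ to $F_z$ is nonsingular and not skew-symmetric.
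\item[(ii)] For every linear functional $g\neq0$ there is a triangular basis with $g(z_i)\neq0$ for all $i$.
\item[(iii)] Suppose that $a$ has positive determinant and a positive direction, and that it is nonsymmetric or positive definite. Then there is a triangular basis with $a(z_i,z_i)>0$ for all $i$.
\end{itemize}
\end{lem}

\begin{proof}
If $a(z,z)\neq0$, then $F=\spn(z)\oplus F_z$. In an adapted basis, the determinant of $a$ is $a(z,z)$ times that of its restriction to $F_z$. Let
\[
\Delta(z,u)=a(z,z)a(u,u)-a(z,u)a(u,z)=a(z,z)a(u,u)-\asy(z,u)^2+\ask(z,u)^2 .
\]
Then $\Delta(z,u)=a(z,z)a(u',u')$, where $u'$ is the projection of $u$ onto $F_z$ along $z$.

We claim that, if $\ell\geqslant3$ and $a$ is nonsymmetric with a positive direction, then
\begin{equation}\label{plane}
a(z,z)>0\quad\text{and}\quad\Delta(z,u)>0\qquad\text{for some }z,u .
\end{equation}
This is clear if $\asy\succ0$. Otherwise we find $z_0$ and $u$ with
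\[
a(z_0,z_0)=\asy(z_0,u)=0,\qquad \ask(z_0,u)\neq0 .
\]
If $\asy$ is singular, any nonzero $z_0$ in its null space will do, because $a$ is nonsingular. If $\asy$ is nonsingular and indefinite and no such pair existed, every isotropic vector would be an eigenvector of $\asy^{-1}\ask$. In dimension at least three, the isotropic cone is not covered by finitely many proper subspaces. So $\ask$ would be a multiple of $\asy$, and hence zero, a contradiction. Now $\Delta(z_0,u)>0$. Choose $v$ with $a(v,v)>0$ and $\asy(z_0,v)\geqslant0$. Then $z=z_0+\varepsilon v$ satisfies \eqref{plane} for small $\varepsilon>0$.

For (i), it suffices to show that $\Delta\not\equiv0$. This is clear if $\ell=2$ or $a$ is symmetric. In the other cases, apply \eqref{plane} to $a$ or $-a$.

Part (ii) is trivial for $\ell=1$. For $\ell\geqslant2$, a generic $z_1$ satisfies (i), $a(z_1,z_1)\neq0$, $g(z_1)\neq0$ and $g|_{F_{z_1}}\neq0$. We then use induction on $F_{z_1}$.

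Part (iii) is immediate if $\ell\leqslant2$ or $a$ is symmetric. Otherwise, the vectors $z$ in \eqref{plane} form a nonempty open set. The hyperplane $F_z$ is generic when $z$ is, so $z_1$ can be chosen in this set with $\ask\neq0$ on $F_{z_1}$. The restriction to $F_{z_1}$ satisfies the hypotheses of (iii), and induction applies.
\end{proof}

\begin{lem}\label{phase}
Let $d=d_0+2\nu$ with $d_0\geqslant1$ and $\nu\geqslant0$. For $\xi\in\Pi_{d_0}$ and positive $\gamma_j,\omega_j$ put
\[
\Psi(\xi,\gamma,\omega)=\prod_{j=1}^{\nu}\Big(1+\frac{s^2}{\omega_j^2}\Big)\cdot\Big(\xi(s)+s^{d_0}\sum_{j=1}^{\nu}\frac{\gamma_j}{1+s^2/\omega_j^2}\Big)\in\Pi_d .
\]
Every stable $q\in\Pi_d$ is the value of $\Psi$ at a point where the differential of $\Psi$ is invertible. At this point the coefficient of $s^{d_0}$ in $\xi$ is positive, and $\xi'(0)>0$ if $d_0=2$.
\end{lem}

\begin{proof}
The continuous argument of $q(i\omega)$ has positive derivative and runs from $0$ to $d\pi/2$ on $[0,\infty)$. Define $0<\omega_1<\dots<\omega_\nu$ by
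\[
\arg q(i\omega_j)=d_0\pi/2+(j-1)\pi .
\]
Let $e(s)=\prod_j(1+s^2/\omega_j^2)$ and $e_j(s)=e(s)/(1+s^2/\omega_j^2)$. The numbers $q(i\omega_j)/(i\omega_j)^{d_0}$ and $e_j(i\omega_j)$ are real, and both have the sign $(-1)^{j-1}$. Let $\gamma_j>0$ be the first divided by the second. Then $q-s^{d_0}\sum_j\gamma_je_j$ vanishes at every $\pm i\omega_j$, so it equals $e\xi$ with $\xi\in\Pi_{d_0}$.

This construction is a smooth right inverse of $\Psi$ on the open set of stable polynomials. Since $\Psi$ has $d$ variables, its differential is invertible. The last assertions follow by comparing the coefficients of $s^d$ and $s$.
\end{proof}

\subsection{Passing from a subspace to the whole space}

\begin{lem}\label{ext}
Let $\det A_Z>0$, and assume one of the following:
\begin{itemize}
\item[(a)] some subspace $V_0$ with $\cZ\subseteq V_0\subseteq V$ carries a nilpotent pair;
\item[(b)] $A_Z$ is skew-symmetric, possibly empty, and $D$ has a positive direction.
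\end{itemize}
Then every stable $q\in\Pi_d$ is assignable.
\end{lem}

\begin{proof}
\emph{Step 1: a limiting form.} We choose bases depending on $\tau>0$ in which $\cZ$ is a fixed coordinate subspace and the matrix $A(\tau)$ of $a$ is a polynomial in $\tau$.

In case (a), complete a basis of $V_0$ to one of $V$, and multiply the added vectors by $\tau$. Then $A(0)=A_0\oplus0$, where $A_0$ is the matrix of $a$ on $V_0$.

In case (b), take $y\in\cY$ with $a(y,y)=1$. Put $V_0=\spn(y)$, with the zero subspace in the role of $\cZ$. The space $\cZ$ has a symplectic basis $u_1,v_1,u_2,v_2,\dots$ such that $a(y,\cdot)$ vanishes on all its members except possibly $u_1$. Indeed, if this functional is nonzero on $\cZ$, write it as $a(\cdot,v_1)$ and complete $v_1$ to a symplectic basis. Replace $u_1,v_1$ by $\tau u_1,v_1/\tau$, complete to a basis of $V$ containing $y$, and multiply the $r-1$ added vectors by $\tau^2$. Then $A(0)=1\oplus J\oplus\dots\oplus J\oplus0$.

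In both cases $A(0)$ is the direct sum of the form on $V_0$ and $\nu$ further blocks, each equal to the scalar $0$ or to $J$. Here $d=d_0+2\nu$, where $d_0$ is the degree belonging to $V_0$.

\emph{Step 2: a family of pairs.} Let $(H_0,K_0)$ be a pair on $V_0$ and let $f$ be a linear functional of $v\in V_0$. If block $j$ is $0$, with coordinate $x_j$, add $(x_j-\beta_jf(v))^2$ to $H_0$ and $\omega_j^2x_j^2$ to $K_0$. If it is $J$, with coordinates $x_j,x_j'$, add $(x_j-\beta_jf(v))^2+(x_j'/\omega_j)^2$ to $H_0$. The resulting $K$ is admissible, and $H\succ0$ when $H_0\succ0$.

For the matrix $A(0)$, elimination of either kind of block from $L(s)$ adds
\[
s\beta_j^2\Big(1-\frac{s^2}{s^2+\omega_j^2}\Big)ff^T=\frac{s\beta_j^2}{1+s^2/\omega_j^2}\,ff^T
\]
to the pencil on $V_0$. The polynomial of $(H_0+tff^T,K_0)$ is affine in $t$; write it as $p^0+t\rho$. We obtain
\begin{equation}\label{osc}
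p(s)=\prod_{j=1}^{\nu}\Big(1+\frac{s^2}{\omega_j^2}\Big)\cdot\Big(p^0(s)+\rho(s)\sum_{j=1}^{\nu}\frac{\beta_j^2}{1+s^2/\omega_j^2}\Big).
\end{equation}

\emph{Step 3: assignment for $A(0)$.} Let $(\xi,\gamma,\omega)$ vary near the point given by Lemma~\ref{phase}.

In case (b), $H_0=h$ and $K_0=k$ are scalars. With $f=1$ we have $p^0=1+s/k+hs^2/k$ and $\rho=s^2/k$. Choose $h,k>0$ so that $p^0=\xi$, and put $\beta_j^2=k\gamma_j$. Then \eqref{osc} equals $\Psi(\xi,\gamma,\omega)$.

In case (a), the coefficient of $s^{d_0}$ in $\rho$ is a positive multiple of $f^T(\adj H_0)f$. Fix $f$ so that this coefficient is $1$ at the nilpotent pair. Since the differential is onto there, we can choose $(H_0,K_0)$ near this pair as a smooth function of $p^0$, for $p^0$ near $1$. For small $\varepsilon>0$, take $p^0(s)=\xi(\varepsilon s)$ and $\beta_j^2=\varepsilon^{d_0}\gamma_j$, and use the frequencies $\omega_j/\varepsilon$. Then
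\[
p(s/\varepsilon)=\prod_{j=1}^{\nu}\Big(1+\frac{s^2}{\omega_j^2}\Big)\cdot\Big(\xi(s)+\varepsilon^{d_0}\rho(s/\varepsilon)\sum_{j=1}^{\nu}\frac{\gamma_j}{1+s^2/\omega_j^2}\Big).
\]
The right-hand side extends smoothly to $\varepsilon=0$, where it equals $\Psi$. By the implicit function theorem, for a fixed small $\varepsilon>0$ the equation $p(s/\varepsilon)=q(s)$ has a solution $(\xi,\gamma,\omega)$ with invertible Jacobian. The leading coefficient of $p^0$ is positive, so $\det H_0>0$ by \eqref{coef}. As $H_0$ is close to a positive semidefinite matrix of nullity one, it follows that $H_0\succ0$. Finally, $p(s/\varepsilon)$ is the polynomial of the pair $(H/\varepsilon,\varepsilon K)$.

\emph{Step 4: return to $a$.} In both cases $q$ is attained for $A(0)$ within a smooth $d$-parameter family of pairs, with $H\succ0$, $K$ admissible and an invertible Jacobian. By the implicit function theorem, it is also attained for $A(\tau)$ when $\tau>0$ is small. Since $A(\tau)$ is a matrix of $a$, the proof is complete.
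\end{proof}

\subsection{Construction of nilpotent pairs}

\begin{lem}\label{one}
Let $\ell\geqslant2$, $0\neq y\in\cY$ and $\delta=a(y,y)$, and let $a$ be nonsymmetric on $V_0=\cZ\oplus\spn(y)$. Assume that either
\begin{itemize}
\item[(i)] $\delta=0$ and $A_Z$ is symmetric indefinite, or
\item[(ii)] $\delta\,a(z,z)<0$ for some $z\in\cZ$.
\end{itemize}
Then $V_0$ carries a nilpotent pair.
\end{lem}

\begin{proof}
Let $z_1,\dots,z_\ell$ be a triangular basis of $\cZ$, to be specified, and use it as the columns of $Z$. Put $a_i=a(z_i,z_i)$. Take distinct real numbers $\mu_i$ with $a_i\mu_i>0$, and let $x=y+w$ with $w=\sum_iw_iz_i$. In the basis $z_1,\dots,z_\ell,x$ set
\[
H=\diag(a_1/\mu_1,\dots,a_\ell/\mu_\ell,h),\qquad K=\diag(0,\dots,0,k).
\]
Then $\det(sH_Z+A_Z)=\chi(s)\det A_Z$, where $\chi(s)=\prod_i(1+s/\mu_i)$. The function
\[
\varphi(s)=x^TAx-x^TAZ(sH_Z+A_Z)^{-1}Z^TAx
\]
has at most simple poles, is bounded at infinity, and satisfies $\varphi(0)=\delta$. Therefore
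\[
\varphi(s)=\delta+\sum_{i=1}^{\ell}c_i(w)\frac{s}{s+\mu_i},\qquad
p(s)=\chi(s)\Big(1+\frac{s\varphi(s)+hs^2}{k}\Big),
\]
where each $c_i$ is a polynomial of degree at most two in $w$. For $h=0$, we have $p\equiv1$ when $\varphi=k(1/\chi-1)/s$. By partial fractions this means
\begin{equation}\label{res}
\delta=-k\sum_{i=1}^{\ell}\frac1{\mu_i},\qquad
c_i(w)=\frac{k}{\mu_i}\prod_{j\neq i}\Big(1-\frac{\mu_i}{\mu_j}\Big)^{-1}\quad(1\leqslant i\leqslant\ell).
\end{equation}

It suffices to solve \eqref{res} with $k>0$ and with $\partial c/\partial w$ nonsingular. Indeed, the derivatives of $p$ with respect to $h$ and $w$ then span the same space as $s^2\chi$ and the polynomials $s^2\chi/(s+\mu_i)$. This is the space of all multiples of $s^2$ of degree at most $\ell+2$. Varying $\mu_1$ changes the remaining coefficient $p_1=\sum_i1/\mu_i+\delta/k$.

In case (i), the functional $g=a(y,\cdot)$ is nonzero on $\cZ$, because $a$ is nonsymmetric on $V_0$. Choose the basis by Lemma~\ref{tri}(ii). Then $A_Z$ is diagonal and
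\[
c_i(w)=w_i\big(g(z_i)+a_iw_i\big),
\]
so $c$ is a local diffeomorphism at $0$ with $c(0)=0$. Both signs occur among the $a_i$, so we can arrange that $\sum_i1/\mu_i=0$. Now \eqref{res} is solvable for all small $k>0$.

In case (ii), take a generic $z_1$ with $\delta a_1<0$, and let $F=\{u\in\cZ:a(u,z_1)=0\}$. The equation
\[
a(y+tz_1,y+tz_1)=\delta+t\,a(y,z_1)+t^2a_1=0
\]
has two distinct real roots. For at least one of them, $x^0=y+tz_1$ gives a nonzero functional $g=a(x^0,\cdot)$ on $F$. Otherwise both $a(z_1,\cdot)$ and $a(y,\cdot)$ would vanish on $F$. The first implies $\ask(z_1,\cZ)=0$, which fails for generic $z_1$ if $A_Z$ is nonsymmetric. If $A_Z$ is symmetric, then $a(y,\cdot)\neq0$ on $\cZ$, and the second fails for generic $z_1$ since $\ell\geqslant2$.

By Lemma~\ref{tri}(i) and (ii), $F$ has a triangular basis $z_2,\dots,z_\ell$ with $g(z_i)\neq0$. Take $|\mu_i|=M^{2i}$ and define $k$ by the first equation in \eqref{res}. For large $M$ we have $k>0$, and the right-hand sides of the other equations tend to $(-\delta,0,\dots,0)$ as $M\to\infty$.

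To find the limit of the left-hand sides, put $\sigma_i=M^{2i+1}$ and $Z_i=[z_{i+1},\dots,z_\ell]$. The first $i$ diagonal entries of $\sigma_iH_Z$ tend to infinity and the others tend to zero. Hence, as polynomials in $w$,
\[
\varphi(\sigma_i)\to\varphi_i(w):=x^TAx-x^TAZ_i(Z_i^TAZ_i)^{-1}Z_i^TAx .
\]
Moreover, $\sigma_i/(\sigma_i+\mu_j)$ tends to $1$ for $j\leqslant i$ and to $0$ for $j>i$. This limiting matrix is nonsingular. So the coefficients of the $c_j$ converge, and $\delta+c_1+\dots+c_i\to\varphi_i$. The limiting system is therefore
\[
\varphi_1(w)=\dots=\varphi_\ell(w)=0 .
\]

It is solved by $x=x^0$, since $a(x^0,x^0)=0$ and $Z_i^TAx^0=0$ for $i\geqslant1$. The Schur complement $\varphi_i$ does not depend on $w_{i+1},\dots,w_\ell$, so the Jacobian is triangular. Since $Z_i^TAz_i=0$, its $i$th diagonal entry at $x^0$ is $a(z_i,x^0)+a(x^0,z_i)$. For $i=1$ this is nonzero because the root $t$ is simple. For $i\geqslant2$ it equals $g(z_i)\neq0$. The implicit function theorem gives the required solution of \eqref{res} for large $M$.
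\end{proof}

Lemma~\ref{one} does not apply when $\ask(\cZ,V)=0$. In that case two directions of $\cY$ are needed.

\begin{lem}\label{two}
Let $V_0=\cZ\oplus\R^2$, and let $a$ have the matrix $\diag(\epsilon_1,\dots,\epsilon_\ell)\oplus(S+J)$ on $V_0$, where $\epsilon_i=\pm1$ and $S$ is symmetric. Assume that either
\begin{itemize}
\item[(i)] $S=0$, $\epsilon_1=1$ and $\epsilon_2=-1$, or
\item[(ii)] $\epsilon_1v^TSv<0$ for some $v\in\R^2$.
\end{itemize}
Then $V_0$ carries a nilpotent pair.
\end{lem}

\begin{proof}
In coordinates $(x_1,\dots,x_\ell,v)$ consider the family
\[
H=v^TGv+\sum_{i=1}^{\ell}\frac{(x_i-w_i^Tv)^2}{|\mu_i|},\qquad K=v^TRv,
\]
where $G$ is symmetric, $R\succ0$, $w_i\in\R^2$ and $\epsilon_i\mu_i>0$. Let $\chi(s)=\prod_i(1+s/\mu_i)$. Elimination of the $x_i$ gives $p=P/\det R$, where
\[
P=s^2\chi\,(\det\Phi+1),\qquad
\Phi(s)=S+sG+\frac1sR+\sum_{i=1}^{\ell}\frac{\epsilon_is}{s+\mu_i}\,w_iw_i^T .
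\]
We show by induction on $\ell$ that there are parameters with $G\succeq0$ of rank one, $p\equiv1$, and a surjective differential within this family. The derivatives of $P$ with respect to $R_{11},R_{12},R_{22}$ are
\[
f_1=s\chi\Phi_{22},\qquad f_2=-2s\chi\Phi_{12},\qquad f_3=s\chi\Phi_{11},
\]
and those with respect to the entries of $G$ are $s^2f_1,s^2f_2,s^2f_3$.

\emph{Start in case (i), with $\ell=2$.} Take $\mu_1=1$, $\mu_2=-1$, $w_1=(1,1)^T$, $w_2=(-1,1)^T$, $G=\diag(3,0)$ and $R=\diag(16,3)$. Then
\[
f_1=3-s^2,\qquad f_2=4s^3,\qquad f_3=16-11s^2-3s^4,
\]
and $\chi P=f_1f_3-4s^6+s^2\chi^2=48(1-s^2)$. Thus $p\equiv1$. Since $f_1$ does not divide $f_3$, the six derivatives span all polynomials of degree at most six with no linear term. By \eqref{coef}, varying $\mu_1$ changes the linear term.

\emph{Start in case (ii), with $\ell=1$.} Changing the signs of $S,\epsilon_1,\mu_1$ and $s$ leaves $P$ unchanged, so we may take $\epsilon_1=\mu_1=1$. A change of basis of determinant one preserves $J$ and gives
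\[
S=\begin{pmatrix}e&t\\t&-1\end{pmatrix},\qquad e=-\det S-t^2,
\]
with $t$ as large as we wish. Put $h=t^2-1$, $\kappa=(h+e)/(2t)$, $k=h-e+\kappa^2$ and
\[
w_1=\begin{pmatrix}0\\1\end{pmatrix},\qquad G=\begin{pmatrix}h&0\\0&0\end{pmatrix},\qquad R=\begin{pmatrix}k&\kappa\\\kappa&2\end{pmatrix}.
\]
For large $t$ we have $h>0$ and $R\succ0$. Direct expansion gives
\[
P=(hs^2+es+k)(s+2)+(s+1)\big(s^2-(ts+\kappa)^2\big)=2k-\kappa^2,
\]
so $p\equiv1$. Here $f_1=s+2$, while $-f_2/(2t)\to s^2+s$ and $f_3/t^2\to s^3+s+2$ as $t\to\infty$. These three polynomials and their products with $s^2$ span all polynomials of degree at most five. Hence the differential is onto for large $t$.

\emph{Induction step.} Suppose that the assertion holds for $\ell$, and put $N=\ell+4\geqslant5$. Choose the parameters as smooth functions of $p=1+\sum_{j=1}^Np_js^j$ near $1$. Express vectors and matrices of order two in a smoothly varying orthonormal eigenbasis of $G$, with the larger eigenvalue $h>0$ first. By \eqref{coef}, $G=\diag(h,0)$ exactly when $p_N=0$.

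Add a coordinate of sign $\epsilon=\epsilon_{\ell+1}$, with $\mu_{\ell+1}=1/\tau$ and $w_{\ell+1}=(1,\tau t)^T$, where $t$ is a new parameter. The new polynomial is
\begin{equation}\label{step}
\tilde p=(1+\tau s)p+\epsilon\tau s\rho,\qquad
\rho=\frac{s^2\chi}{\det R}\big(\Phi_{22}-2\tau t\,\Phi_{12}+\tau^2t^2\Phi_{11}\big).
\end{equation}
The function $\rho$ is a polynomial of degree at most $N-1$, and \eqref{step} is smooth at $\tau=0$. For $t$ in a compact interval and small $\tau$, the implicit function theorem solves
\[
\tilde p_1=\dots=\tilde p_{N-1}=0,\qquad p_N=0
\]
for a smooth $p=p(t,\tau)$ with $p(t,0)\equiv1$. Since $\tilde p_{N+1}=\tau p_N$, we then have $\tilde p=1+\tilde p_Ns^N$. It remains to choose $t$ so that $\tilde p_N=0$.

At $s=\infty$ write
\[
\Phi_{11}=hs+O(1),\qquad\Phi_{12}=\psi+O(s^{-1}),\qquad\Phi_{22}=\theta_0+\theta_1s^{-1}+O(s^{-2}).
\]
Then $\det\Phi+1=h\theta_0s+O(1)$, so $\theta_0$ is a smooth multiple of $p_{N-1}$. At $\tau=0$ we have $\det\Phi+1=O(s^{2-N})$, and hence
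\begin{equation}\label{disc}
\theta_0=0,\qquad\psi^2-h\theta_1=1\qquad(\tau=0).
\end{equation}
In particular, the coefficients $\rho_{N-2}$ and $p_{N-2}$ both vanish at $\tau=0$. The equation $\tilde p_{N-1}=0$ gives $p_{N-1}=-\tau(p_{N-2}+\epsilon\rho_{N-2})=O(\tau^2)$. Therefore $\theta_0=O(\tau^2)$.

Now evaluate \eqref{step} at $s=-1/\tau$. The bracket in $\rho$ equals $-\tau(ht^2+2\psi t+\theta_1)+O(\tau^2)$, and
\[
1+\tilde p_N(-\tau)^{-N}=-\epsilon\rho(-1/\tau).
\]
Let $c\neq0$ be the leading coefficient of $\chi/\det R$ at $\tau=0$. Since $N\geqslant5$, we obtain
\[
\tilde p_N=\epsilon c\,\tau^3\big(ht^2+2\psi t+\theta_1+O(\tau)\big),
\]
where $h,\psi,\theta_1$ are taken at $\tau=0$ and the remainder is smooth in $(t,\tau)$. By \eqref{disc}, the quadratic has two simple real zeros. So $\tilde p_N$ has a simple zero in $t$ for small $\tau$ with $\epsilon\tau>0$. At this zero, $\tilde p\equiv1$, the matrix $G\succeq0$ has rank one, and the Jacobian of $(p,t)\mapsto\tilde p$ is nonsingular. This completes the induction.
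\end{proof}

\subsection{The main results}

\begin{thm}\label{main}
Let $A\in\R^{n\times n}$ and $B\in\R^{m\times n}$ satisfy \eqref{eq2}, and let $d=n+\operatorname{rank}(B)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] The MGSS method is semi-convergent for some $H,Q\succ0$.
\item[(b)] Conditions (C1), (C2) and (C3) hold.
\item[(c)] For all $\lambda_1,\dots,\lambda_d\in(-1,1)$ there are $H,Q\succ0$ such that $\Gamma$ is defined and its eigenvalues other than $1$, counted with multiplicity, are $\lambda_1,\dots,\lambda_d$.
\item[(d)] For some $H,Q\succ0$ the method is well defined, and $u^{(d)}$ solves \eqref{eq1} for every initial guess.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{nec} shows that (a) implies (b). If (c) holds, take all $\lambda_j=0$. By Lemma~\ref{pencil}, $\Gamma^d$ then maps every initial error into $\nul(\cA)$, which gives (d). Solutions are fixed points of \eqref{eq3}, so (d) implies (a).

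Assume (b). By Lemma~\ref{pencil}, statement (c) follows if every $q\in\Pi_d$ with $d$ negative real zeros is assignable. We distinguish three cases.

\emph{Case 1: $A_Z$ is skew-symmetric or empty.} By (C2), $D$ has a positive direction, and Lemma~\ref{ext}(b) applies.

\emph{Case 2: $A_Z$ has a positive direction, and is nonsymmetric or positive definite.} Take the basis of $\cZ$ given by Lemma~\ref{tri}(iii), and let
\[
V'=\{u\in V:a(u,z_i)=0\text{ for }i<\ell\}.
\]
Then $V=\spn(z_1,\dots,z_{\ell-1})\oplus V'$ and $V'\cap\cZ=\spn(z_\ell)$. For $H=\diag(h_1,\dots,h_{\ell-1})\oplus H'$ and $K=0\oplus K'$, the matrix $L(s)$ is block triangular. Hence
\[
p(s)=\hat p(s)\prod_{i<\ell}\Big(1+\frac{h_is}{a(z_i,z_i)}\Big),
\]
where $\hat p$ is the polynomial of $(H',K')$ on $V'$. Positive numbers $h_i$ place $\ell-1$ of the zeros. On the line $\spn(z_\ell)$ the polynomial is $1+hs/a(z_\ell,z_\ell)$, so $h=0$ gives a nilpotent pair. Lemma~\ref{ext}(a), applied to $V'$, places the other zeros.

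\emph{Case 3: all remaining matrices.} Now $A_Z$ is not skew-symmetric, and it either has no positive direction or is symmetric indefinite. In particular it has a negative direction. Thus $\ell\geqslant2$ by (C1), and $A$ is nonsymmetric by (C3). One of the following holds:
\begin{itemize}
\item[(i)] $A_Z$ is symmetric indefinite and $D$ is skew-symmetric;
\item[(ii)] $a(z,z)\,a(y,y)<0$ for some $z\in\cZ$ and $y\in\cY$.
\end{itemize}
Indeed, if $D$ has a positive direction, then (ii) holds. If it has none, then $A_Z$ is symmetric indefinite by (C2). We then have (ii) or (i) according as $D$ has a negative direction or not.

Suppose first that $\ask(\cZ,V)\neq0$. Then $\cY\neq0$ under either alternative, and $a$ is nonsymmetric on $\cZ\oplus\spn(y)$ for generic $y\in\cY$. The inequality in (ii) is an open condition, so Lemma~\ref{one} provides a nilpotent pair.

Suppose next that $\ask(\cZ,V)=0$. Then $A_Z$ is symmetric, $a$ has the matrix $A_Z\oplus D$ on $\cZ\oplus\cY$, and $D$ is nonsymmetric. Choose a plane in $\cY$ on which $\ask\neq0$. Such planes are generic, so under (ii) we can require the plane to contain a vector $y$ as in (ii). After diagonalizing $A_Z$, and ordering and scaling the basis vectors, Lemma~\ref{two} provides a nilpotent pair.

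In both situations, Lemma~\ref{ext}(a) completes the proof.
\end{proof}

\begin{cor}
Assume that \eqref{eq2} holds and that $z^TAz>0$ for at least one $z\in\nul(B)$. If $A$ is symmetric, a semi-convergent shift exists if and only if $A$ is positive definite on $\nul(B)$. If $A$ is nonsymmetric, it exists if and only if $A_Z$ has an even number of negative real eigenvalues, counted with multiplicity.
\end{cor}

\begin{cor}
Assume that \eqref{eq2} holds. Under (C1)--(C3) there is $\Omega=\diag(H,Q)\succ0$ for which the only nonzero eigenvalue of $\Omega^{-1}\cA$ is $1$, and that of $(\Omega+\cA)^{-1}\cA$ is $\frac12$. If one of the conditions fails, then for every such $\Omega$ the matrix $\Omega^{-1}\cA$ has a nonzero eigenvalue with nonpositive real part.
\end{cor}

Both corollaries follow at once from Theorem~\ref{main} and Lemma~\ref{pencil}. The second shows that the same alternative holds for the explicit iteration $u^{(k+1)}=u^{(k)}+\Omega^{-1}(b-\cA u^{(k)})$. We finally show how the inertia of $A+A^T$ limits the number of steps.

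\begin{thm}\label{steps}
Assume \eqref{eq2} and (C1)--(C3), and let $n_+\geqslant1$ be the number of positive eigenvalues of $A+A^T$. Let $k_*$ be the least $k$ such that, for some $H,Q\succ0$, the MGSS iterate $u^{(k)}$ solves \eqref{eq1} for every initial guess. Then
\[
\lceil d/n_+\rceil\leqslant k_*\leqslant d .
\]
If $A$ is symmetric, then also $k_*\leqslant\lceil d/n_+\rceil+1$.
\end{thm}

\begin{proof}
The bound $k_*\leqslant d$ is Theorem~\ref{main}(d). Suppose that the method terminates in $k$ steps. Then $(T-I)^k=0$ on the range of $T$, which has dimension $d$. Choose $C\in\R^{n_+\times n}$ with $x^TAx\leqslant\|Cx\|_2^2$ for all $x$. The subspace
\[
\{u\in\operatorname{range}(T):[C,\,0]\,T^ju=0\text{ for }0\leqslant j<k\}
\]
is invariant under $T$ and has dimension at least $d-kn_+$. If it were nonzero, it would contain $u=(x;y)\neq0$ with $Tu=u$. Then
\[
0<u^T\Omega u=u^T\cA u=x^TAx\leqslant\|Cx\|_2^2=0,
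\]
which is impossible. Hence $kn_+\geqslant d$.

Let $A$ be symmetric. Choose bases of $\cZ$ and $\cY$ in which $A$ is diagonal, and then arrange \eqref{coord}. Exactly $n_+$ basis vectors have $a(v,v)>0$, and by (C3) they include all those of $\cZ$. Start one group with each of them. Its degree is $1$ if the vector lies in $\cZ$, and $2$ otherwise. Add the other basis vectors one at a time to a group of least degree. Each raises that degree by $2$, so the final degrees differ by at most $2$. Their sum is $d$, and hence the largest is less than $d/n_++2$.

The span of each group satisfies (C1)--(C3). By Theorem~\ref{main}, it admits shifts that terminate in a number of steps not exceeding its degree. The direct sum of these shifts, completed by the identity on the last $m-r$ coordinates, proves the last assertion.
\end{proof}

\section{Examples}\label{Sec5}

The following examples are singular, and the stated identities can be checked by hand.

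\begin{example}
Let
\[
A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\0&1\end{pmatrix}.
\]
For $H=\alpha I$ and $Q=\beta I$ we have $\tr T=0$. So the GSS method is not semi-convergent for any $\alpha,\beta>0$. However, $A_Z=1$ and (C1)--(C3) hold. For
\[
H=\frac14\begin{pmatrix}13&27\\27&61\end{pmatrix}\succ0,\qquad Q=\frac12I,
\]
we find $s\det L(s)=4(s+1)^3$. The MGSS method therefore terminates in three steps. Since $n_+=1$, Theorem~\ref{steps} shows that no shift does better.
\end{example}

\begin{example}
Let
\[
A=\begin{pmatrix}-1&0&0\\0&-1&0\\0&\eta&\delta\end{pmatrix},\qquad B=\begin{pmatrix}0&0&1\\0&0&1\end{pmatrix}.
\]
Here $A_Z=-I_2$ is negative definite and $D=\delta$. With scalar shifts, $T$ has the eigenvalue $-1/\alpha$, so the GSS method is never semi-convergent. By Theorem~\ref{main}, a semi-convergent matrix shift exists exactly when $\delta>0$ and $\eta\neq0$. For $\delta=11$ and $\eta=18$, take
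\[
H=\frac12\begin{pmatrix}2&0&-16\\0&1&-9\\-16&-9&217\end{pmatrix}\succ0,\qquad Q=I .
\]
Then $s\det L(s)=2(s+1)^4$, and the method terminates in four steps. For $\delta=11$ and $\eta=0$, only (C3) fails. For $\delta=-1$ and $\eta=18$, only (C2) fails, although $A$ itself has a positive direction.
\end{example}

\section{Conclusion}\label{Sec6}

Among the problems \eqref{eq1} with a unique primal solution, those for which the MGSS method can be made semi-convergent are exactly the ones satisfying (C1)--(C3). This class is strictly larger than the one reached by the GSS method. On the whole class, a suitable shift gives finite termination in exact arithmetic. The shifts in the proof may be dense and ill conditioned, and we make no claim about the cost of computing or applying them. The corresponding questions for sparse shifts, for singular $A_Z$, and for a nonzero $(2,2)$-block are not treated here.

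\end{document}
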